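\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\var}{Var}
\newcommand{\cp}{\stackrel{P}{\rightarrow}}
\newcommand{\cd}{\stackrel{d}{\rightarrow}}
\newcommand{\units}{1 \le i \le 2n}
\newcommand{\pairs}{(i,k) \in \mathcal P_n}

\begin{document}

\title{A Short Proof of Asymptotic Normality in Experiments \\ with Matched Pairs and Imperfect Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Bai, Guo, Shaikh and Tabord-Meehan (2023), which provides the normal limit of the Wald estimator of the local average treatment effect in a matched pairs experiment. We first center the outcomes so that treating and not treating a unit contribute the same amount to the estimator on average, given the unit's covariates. We then show that assignment within pairs can be replaced by independent coin flips, however the pairs were formed from the covariates. The replacement rests on a one-line identity for the characteristic function of a pair, and it reduces the theorem to the central limit theorem for i.i.d.\ variables. No conditional or martingale central limit theorem is used, no Lindeberg condition is checked, and no conditional variance has to be shown to converge. Finally, we obtain the limit of the covariate-adjusted Wald estimator from the same argument.
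\end{abstract}

\section{Introduction}

This paper gives a short proof that the Wald estimator of the local average treatment effect is asymptotically normal in an experiment with matched pairs. In such an experiment, an i.i.d.\ sample is split into pairs on the basis of baseline covariates, and a fair coin decides which member of each pair is offered the treatment. Units need not comply with their assignment. The result is Theorem 3.1 of \cite{bgst}, henceforth BGST. Its difficulty lies in the design: the two assignments in a pair are perfectly negatively dependent, and the pairs are functions of the whole sample. In general, therefore, neither the units nor the pairs yield independent observations.

We first prove the theorem as BGST state it. The estimation error is a ratio whose numerator is a sum over units, and we show that, after a standard centering, the characteristic function of this sum is asymptotically the same as it would be if every unit flipped its own coin. Given the covariates, a pair $(i,k)$ contributes a factor $u_iu_k$ to the characteristic function under independent coins, and a factor $u_iu_k - v_iv_k$ under matched pairs, where $u_i$ and $v_i$ depend only on the covariates of unit $i$. The two products thus differ by at most $\frac12\sum_i |v_i|^2$. This bound does not involve the pairing, and the centering makes its expectation tend to zero. Next, we apply the same comparison to the covariate-adjusted estimator in Theorem 4.1 of BGST. In doing so, we also remove the smoothness and nondegeneracy conditions from both theorems.

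Our argument should be compared with that of \cite{brs}, which BGST apply to transformed outcomes. There the numerator is split into its conditional mean given the covariates and assignments and a residual. Besides finding the limit of the conditional mean, one must (i) prove that the random conditional variance of the residual converges, (ii) verify a Lindeberg condition in order to obtain a conditional normal limit, and (iii) combine the conditional limit with the unconditional one. \cite{cyt} treats a much larger class of designs assuming only second moments. He conditions on the potential outcomes as well, and likewise proves conditional central limit theorems and then combines them. A martingale representation of the kind used by \cite{ai} and \cite{arm} dispenses with (iii), but it retains (i) and the Lindeberg condition and calls for the martingale central limit theorem. The proof below has none of the steps (i)--(iii).

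Several of our ingredients come from earlier work. The centering, and the bound on the imbalance term that it leaves behind, are those of \citet[Section 3]{blst}, who call the latter property ``fast balancing''; see also \cite{brs}. The removal of smoothness conditions by Lipschitz approximation is due to \cite{cyt}. Comparing a dependent design with an independent one goes back at least to \cite{hajek}, and \cite{bcs} use a coupling with independent variables for designs with finitely many strata. Controlling the distance between a characteristic function and a product by a sum of pairwise terms is in the spirit of \cite{newman}, and the inequality for products that we use is familiar from textbook proofs of the central limit theorem \citep[Section 3.4]{durrett}. Our contribution is the comparison in Lemma \ref{lem:coins} and the proof that it yields. We are not aware of an earlier use of it.

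Section \ref{sec:setup} introduces the model and the assumptions. Section \ref{sec:main} states the theorem and the lemma behind it, Section \ref{sec:adj} treats covariate adjustment, and Section \ref{sec:practice} comments on empirical practice. The Appendix contains the proofs. Sections \ref{pf:main} and \ref{pf:coins} there make up the entire proof of the main theorem.

\section{Setup and Notation}\label{sec:setup}

There are $2n$ units. Unit $i$ has potential outcomes $Y_i(d) \in \mathbf R$, indexed by take-up $d \in \{0,1\}$, and potential take-up decisions $D_i(a) \in \{0,1\}$, indexed by assignment $a \in \{0,1\}$. It also has covariates $X_i \in \mathbf R^{k_x}$, on which units are paired, and covariates $W_i \in \mathbf R^{k_w}$, which matter only in Section \ref{sec:adj}. The vectors
\[ V_i = (Y_i(1), Y_i(0), D_i(1), D_i(0), X_i, W_i) \]
are i.i.d.\ with distribution $Q$. We write $X^{(n)} = (X_1,\dots,X_{2n})$, and similarly for other variables. The outcome of unit $i$ under assignment $a$ is
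\[ \tilde Y_i(a) = Y_i(1)D_i(a) + Y_i(0)(1 - D_i(a))~. \]
If $A_i$ is its actual assignment, then we observe $D_i = D_i(A_i)$ and $Y_i = \tilde Y_i(A_i)$. We put $Z_i = 2A_i - 1$.

Let $C_i = I\{D_i(1) = 1, D_i(0) = 0\}$ indicate that unit $i$ is a complier, and let $p = P\{C_i = 1\}$. The local average treatment effect of \cite{ia} is
\[ \Delta(Q) = E[Y_i(1) - Y_i(0) \mid C_i = 1]~. \]
Define the transformed outcomes and their conditional means by
\[ Y_i^*(a) = \tilde Y_i(a) - \Delta(Q)D_i(a)~, \qquad \mu_a(x) = E[Y_i^*(a) \mid X_i = x]~. \]
The next three assumptions are those of BGST, with the same numbering.

\begin{assumption}\label{ass:Q}
The following hold under $Q$.
\begin{enumerate}[(a)]
\item $E[\var[Y_i^*(a) \mid X_i]] > 0$ for $a \in \{0,1\}$.
\item $E[Y_i(d)^2] < \infty$ for $d \in \{0,1\}$.
\item For $a \in \{0,1\}$ and $r \in \{0,1,2\}$, both $E[Y_i(1)^r D_i(a) \mid X_i = x]$ and $E[Y_i(0)^r(1 - D_i(a)) \mid X_i = x]$ are Lipschitz functions of $x$.
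\item $D_i(1) \ge D_i(0)$ almost surely.
\item $p > 0$.
\end{enumerate}
\end{assumption}

The pairing is described by a permutation $\pi = \pi_n(X^{(n)})$ of $\{1,\dots,2n\}$. We denote the set of pairs by $\mathcal P_n = \{(\pi(2j-1),\pi(2j)) : 1 \le j \le n\}$.

\begin{assumption}\label{ass:A}
Given $X^{(n)}$, the vector $A^{(n)}$ is independent of $V^{(n)}$, and the $n$ vectors $(A_i,A_k)$, $\pairs$, are independent, each equal to $(1,0)$ or $(0,1)$ with probability one half.
\end{assumption}

\begin{assumption}\label{ass:close}
For $r \in \{1,2\}$, we have $\frac1n \sum_{\pairs} \|X_i - X_k\|_2^r \cp 0$.
\end{assumption}

\section{Main Results}\label{sec:main}

\subsection{Limit Distribution of the Wald Estimator}

Each arm of the experiment contains $n$ units, so the Wald estimator can be written as
\[ \hat\Delta_n = \frac{1}{\hat p_n}\cdot\frac1n \sum_{\units} Z_iY_i~, \qquad \text{where} \quad \hat p_n = \frac1n \sum_{\units} Z_iD_i~. \]
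Here and in Section \ref{sec:adj}, an estimator may be defined arbitrarily when its denominator is zero.

\begin{theorem}[BGST, Theorem 3.1]\label{thm:main}
Under Assumptions \ref{ass:Q}--\ref{ass:close}, $\sqrt n(\hat\Delta_n - \Delta(Q)) \cd N(0,\nu^2)$, where
\begin{multline*}
\nu^2 = \frac{1}{p^2}\Big( E[\var[Y_i^*(1) \mid X_i]] + E[\var[Y_i^*(0) \mid X_i]] \\
+ \frac12 E\big[\big((\mu_1(X_i) - E[Y_i^*(1)]) - (\mu_0(X_i) - E[Y_i^*(0)])\big)^2\big] \Big)~.
\end{multline*}
\end{theorem}

To prove the theorem, we center both transformed outcomes at the midpoint of their conditional means. Let
\begin{equation}\label{eq:U}
g = \tfrac12(\mu_1 + \mu_0)~, \qquad U_i(1) = Y_i^*(1) - g(X_i)~, \qquad U_i(0) = g(X_i) - Y_i^*(0)~.
\end{equation}
Since $Y_i - \Delta(Q)D_i = Y_i^*(A_i)$, whenever $\hat p_n \ne 0$ we have
\begin{equation}\label{eq:split}
\hat p_n \sqrt n(\hat\Delta_n - \Delta(Q)) = \frac{1}{\sqrt n}\sum_{\units} Z_iY_i^*(A_i)
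= \underbrace{\frac{1}{\sqrt n}\sum_{\units} U_i(A_i)}_{S_n} + \underbrace{\frac{1}{\sqrt n}\sum_{\units} Z_i\,g(X_i)}_{R_n}~.
\end{equation}
The imbalance $R_n$ is negligible because paired units have opposite signs and similar covariates. The choice of $g$ ensures that $U_i(1)$ and $U_i(0)$ have the same conditional mean given $X_i$, and this is the property that we exploit to handle $S_n$.

\subsection{Comparison with Independent Assignment}

The following lemma says that such a sum has the limit that it would have under independent coin flips. Paired units are not required to be close, and the $U_i(a)$ need not be those in \eqref{eq:U}. We interpret $N(0,0)$ as the point mass at zero.

\begin{lemma}\label{lem:coins}
Let Assumption \ref{ass:A} hold. For $a \in \{0,1\}$, let $U_i(a) = h_a(V_i)$ have mean zero and finite variance, where $h_a$ is a fixed real-valued measurable function. If
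\begin{equation}\label{eq:equal}
E[U_i(1) \mid X_i] = E[U_i(0) \mid X_i]~,
\end{equation}
then
\[ S_n = \frac{1}{\sqrt n}\sum_{\units} U_i(A_i) \cd N(0,\sigma^2)~, \qquad \text{where} \quad \sigma^2 = E[U_i(1)^2] + E[U_i(0)^2]~. \]
\end{lemma}

\begin{remark}
Condition \eqref{eq:equal} cannot be omitted. Let $X_i$ be uniform on $\{-1,1\}$, let $U_i(a) = (2a-1)X_i$, and pair adjacent units after sorting on $X_i$. At most one pair has unequal covariates, so $|S_n| \le 2/\sqrt n$, whereas $\sigma^2 = 2$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} never uses Assumption \ref{ass:Q}(a), the case $r = 2$ of Assumption \ref{ass:Q}(c), or the case $r = 1$ of Assumption \ref{ass:close}. Smoothness and the quality of the pairs enter only through the bound \eqref{eq:R} on $R_n$.
\end{remark}

\section{Covariate Adjustment}\label{sec:adj}

BGST also adjust the Wald estimator by means of working models $m_{a,\tilde Y}$ and $m_{a,D}$, $a \in \{0,1\}$. These are integrable functions of $(X_i,W_i)$, possibly misspecified, with estimators $\hat m_{a,\tilde Y}$ and $\hat m_{a,D}$. After collecting terms, their estimator is
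\[ \hat\Delta_n^{\rm adj} = \frac{\sum_{\units} Z_i\big(Y_i - \frac12(\hat m_{1,\tilde Y} + \hat m_{0,\tilde Y})(X_i,W_i)\big)}{\sum_{\units} Z_i\big(D_i - \frac12(\hat m_{1,D} + \hat m_{0,D})(X_i,W_i)\big)}~. \]
Put $m_{a,\tilde YD} = m_{a,\tilde Y} - \Delta(Q)m_{a,D}$ and $M_i = \frac12(m_{1,\tilde YD} + m_{0,\tilde YD})(X_i,W_i)$. To first order, the adjustment subtracts $M_i$ from both transformed outcomes, so Lemma \ref{lem:coins} applies again.

\begin{theorem}\label{thm:adj}
Let Assumptions \ref{ass:Q}(b), (d), (e), \ref{ass:A} and \ref{ass:close} hold, and let $E[M_i^2] < \infty$. Assume that, for $a \in \{0,1\}$ and for each of the labels $H \in \{\tilde Y, D\}$,
\begin{equation}\label{eq:mhat}
\frac{1}{\sqrt{2n}}\sum_{\units} Z_i\,(\hat m_{a,H} - m_{a,H})(X_i,W_i) \cp 0~.
\end{equation}
Then $\sqrt n(\hat\Delta_n^{\rm adj} - \Delta(Q)) \cd N\big(0, (\nu_1^2 + \nu_2^2 + \nu_3^2)/p^2\big)$, where
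\begin{align*}
\nu_1^2 &= \tfrac12 E\big[\var\big[E[Y_i^*(1) + Y_i^*(0) \mid X_i,W_i] - 2M_i \,\big|\, X_i\big]\big]~, \\
\nu_2^2 &= \tfrac12 \var\big[E[Y_i^*(1) - Y_i^*(0) \mid X_i,W_i]\big]~, \\
\nu_3^2 &= E\big[\var[Y_i^*(1) \mid X_i,W_i] + \var[Y_i^*(0) \mid X_i,W_i]\big]~.
\end{align*}
\end{theorem}

This is Theorem 4.1 of BGST, whose proof follows \cite{bjrsz}, without its nondegeneracy and Lipschitz conditions. Taking the working models and their estimators to be zero, and writing the variance as in \eqref{eq:adjvar} below, shows that Theorem \ref{thm:main} also holds without Assumptions \ref{ass:Q}(a) and (c). That Lipschitz conditions are dispensable in results of this kind is known from \cite{cyt}, as \cite{blst} also point out.

\section{Implications for Empirical Practice}\label{sec:practice}

The estimators and limiting variances above are the same as in BGST, so their advice to practitioners is unaffected. The proof does separate two roles of the design. Randomization within pairs suffices for the normal limit of $S_n$, however poor the pairs are, and good pairs are needed only to balance the single function $g$. We have not revisited the estimation of the limiting variances, for which we refer to Theorems 3.2 and 4.2 of BGST under the assumptions made there.

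\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
By \eqref{eq:split}, Slutsky's theorem and $p > 0$, it is enough to show that $S_n \cd N(0,p^2\nu^2)$, $R_n \cp 0$ and $\hat p_n \cp p$. Assumption \ref{ass:Q}(d) gives $D_i(1) - D_i(0) = C_i$ almost surely.

\medskip\noindent\emph{The sum $S_n$.} The difference $Y_i^*(1) - Y_i^*(0) = (Y_i(1) - Y_i(0) - \Delta(Q))C_i$ has mean zero by the definition of $\Delta(Q)$. Put $\delta = \mu_1 - \mu_0$. Both variables $U_i(a)$ in \eqref{eq:U} are square integrable by Assumption \ref{ass:Q}(b), and both have conditional mean $\delta(X_i)/2$ given $X_i$. Hence they have mean zero and
\[ E[U_i(1)^2] + E[U_i(0)^2] = \sum_{a \in \{0,1\}} E[\var[Y_i^*(a) \mid X_i]] + \frac12 E[\delta(X_i)^2] = p^2\nu^2~, \]
where the last equality uses $E[Y_i^*(1)] = E[Y_i^*(0)]$. Lemma \ref{lem:coins} gives $S_n \cd N(0,p^2\nu^2)$.

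\medskip\noindent\emph{The imbalance $R_n$.} We have $R_n = n^{-1/2}\sum_{\pairs} Z_i(g(X_i) - g(X_k))$, and the $n$ signs in this sum are independent and fair given $X^{(n)}$. The function $g$ is a linear combination of the functions in Assumption \ref{ass:Q}(c) with $r \in \{0,1\}$, so it has a finite Lipschitz constant $L$. By Assumption \ref{ass:close},
\begin{equation}\label{eq:R}
E[R_n^2 \mid X^{(n)}] = \frac1n\sum_{\pairs}(g(X_i) - g(X_k))^2 \le \frac{L^2}{n}\sum_{\pairs}\|X_i - X_k\|_2^2 \cp 0~.
\end{equation}
Thus $P\{|R_n| > \epsilon\} \le E[\min\{1, \epsilon^{-2}E[R_n^2 \mid X^{(n)}]\}] \to 0$ for every $\epsilon > 0$.

\medskip\noindent\emph{The first stage $\hat p_n$.} Given $V^{(n)}$, $\hat p_n$ is the average of $n$ independent terms in $[-1,1]$. The term for the pair $(i,k)$ is equally likely to be $D_i(1) - D_k(0)$ or $D_k(1) - D_i(0)$, so its conditional mean is $(C_i + C_k)/2$. Therefore $E[(\hat p_n - \frac{1}{2n}\sum_{i} C_i)^2] \le 1/n$, and $\hat p_n \cp p$ by the law of large numbers.
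\end{proof}

\subsection{Proof of Lemma \ref{lem:coins}}\label{pf:coins}

\begin{proof}
Fix $t \in \mathbf R$ and write $\iota = \sqrt{-1}$. Suppressing the dependence on $n$, let
\[ f_i(a) = E\big[e^{\iota tU_i(a)/\sqrt n} \mid X_i\big]~, \qquad u_i = \frac{f_i(1) + f_i(0)}{2}~, \qquad v_i = \frac{f_i(1) - f_i(0)}{2}~. \]
The $V_i$ are i.i.d.\ and $A^{(n)}$ is independent of $V^{(n)}$ given $X^{(n)}$, so $E[e^{\iota tS_n} \mid X^{(n)},A^{(n)}] = \prod_i f_i(A_i)$. Averaging over the two assignments of each pair gives
\begin{equation}\label{eq:identity}
E[e^{\iota tS_n} \mid X^{(n)}] = \prod_{\pairs}\frac{f_i(1)f_k(0) + f_i(0)f_k(1)}{2} = \prod_{\pairs}(u_iu_k - v_iv_k)~.
\end{equation}
Each factor in \eqref{eq:identity} has modulus at most one, as does each $u_iu_k$. For complex numbers of modulus at most one, replacing one factor at a time shows that $|\prod_j z_j - \prod_j w_j| \le \sum_j |z_j - w_j|$. Hence
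\[ \Big|E[e^{\iota tS_n} \mid X^{(n)}] - \prod_{\units}u_i\Big| \le \sum_{\pairs}|v_iv_k| \le \frac12\sum_{\units}|v_i|^2~. \]
The pairing appears neither in $\prod_i u_i$ nor in the last sum. Since the $(u_i,v_i)$ are i.i.d., taking expectations yields
\begin{equation}\label{eq:bound}
\big|E[e^{\iota tS_n}] - (E[u_1])^{2n}\big| \le nE[|v_1|^2]~.
\end{equation}

To see that the right-hand side tends to zero, note that \eqref{eq:equal} gives $2\sqrt n\,v_1 = E[\xi_n \mid X_1]$, where
\[ \xi_n = \sqrt n\big(e^{\iota tU_1(1)/\sqrt n} - e^{\iota tU_1(0)/\sqrt n}\big) - \iota t\,(U_1(1) - U_1(0))~. \]
We have $\xi_n \to 0$ pointwise and $|\xi_n| \le 2|t|\,|U_1(1) - U_1(0)|$, which is square integrable. By Jensen's inequality and dominated convergence, $4nE[|v_1|^2] \le E[|\xi_n|^2] \to 0$.

Finally, let $B_1,B_2,\dots$ be i.i.d.\ uniform on $\{0,1\}$ and independent of the sample. Then $(E[u_1])^{2n}$ is the characteristic function at $t$ of $n^{-1/2}\sum_{\units}U_i(B_i)$. The $2n$ variables $U_i(B_i)$ are i.i.d.\ with mean zero and variance $\sigma^2/2$, so $(E[u_1])^{2n} \to e^{-\sigma^2t^2/2}$ by the classical central limit theorem. By \eqref{eq:bound}, $E[e^{\iota tS_n}]$ has the same limit for every $t$, and L\'evy's continuity theorem completes the proof.
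\end{proof}

\subsection{Proof of Theorem \ref{thm:adj}}

\begin{proof}
Let $M_i^D = \frac12(m_{1,D} + m_{0,D})(X_i,W_i)$. By \eqref{eq:mhat}, whenever the denominator is nonzero,
\[ \sqrt n(\hat\Delta_n^{\rm adj} - \Delta(Q)) = \frac{n^{-1/2}\sum_{\units} Z_i(Y_i^*(A_i) - M_i) + o_P(1)}{\hat p_n - n^{-1}\sum_{\units} Z_iM_i^D + o_P(1)}~. \]
The proof that $\hat p_n \cp p$ in Section \ref{pf:main} used only Assumptions \ref{ass:Q}(d) and \ref{ass:A}. For $K > 0$, the variable $n^{-1}\sum_i Z_iM_i^D I\{|M_i^D| \le K\}$ is, given $V^{(n)}$, an average of $n$ independent mean-zero terms bounded by $2K$, one for each pair. Therefore
\[ E\Big|\frac1n\sum_{\units} Z_iM_i^D\Big| \le \frac{2K}{\sqrt n} + 2E\big[|M_1^D|\,I\{|M_1^D| > K\}\big]~. \]
Taking $K = n^{1/4}$ shows that the denominator converges in probability to $p$.

For the numerator, use the second equality in \eqref{eq:split} with $Y_i^*(a) - M_i$ in place of $Y_i^*(a)$. This substitution leaves $\delta$ unchanged and replaces $g(x)$ by the square-integrable function $g(x) - E[M_i \mid X_i = x]$. We still have $R_n \cp 0$, with Lemma \ref{lem:approx} taking the place of the Lipschitz bound in \eqref{eq:R}. As in Section \ref{pf:main}, Lemma \ref{lem:coins} shows that $S_n$ has a centered normal limit, now with variance
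\begin{equation}\label{eq:adjvar}
\sum_{a \in \{0,1\}} E[\var[Y_i^*(a) - M_i \mid X_i]] + \frac12E[\delta(X_i)^2]~.
\end{equation}
Put $G_a = E[Y_i^*(a) \mid X_i,W_i] - M_i$. By the law of total variance and the parallelogram identity, the sum over $a$ in \eqref{eq:adjvar} equals
\[ \nu_3^2 + \sum_{a \in \{0,1\}} E[\var[G_a \mid X_i]] = \nu_3^2 + \nu_1^2 + \frac12E[\var[G_1 - G_0 \mid X_i]]~. \]
Since $E[G_1 - G_0 \mid X_i] = \delta(X_i)$ has mean zero, the last term and $\frac12E[\delta(X_i)^2]$ add up to $\frac12\var[G_1 - G_0] = \nu_2^2$. Thus \eqref{eq:adjvar} equals $\nu_1^2 + \nu_2^2 + \nu_3^2$, and Slutsky's theorem gives the result.
\end{proof}

\subsection{Auxiliary Results}

The next lemma is the approximation argument of \cite{cyt}, specialized to pairs. It is not used in the proof of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:approx}
Let Assumption \ref{ass:close} hold, and let $E[h(X_i)^2] < \infty$. Then
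\[ \rho_n(h) = \frac1n\sum_{\pairs}(h(X_i) - h(X_k))^2 \cp 0~. \]
\end{lemma}

\begin{proof}
Bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on $\mathbf R^{k_x}$. Given $\eta > 0$, choose such a function $\ell$ with $E[(h(X_i) - \ell(X_i))^2] \le \eta$. Then
\[ \rho_n(h) \le 2\rho_n(\ell) + \frac4n\sum_{\units}(h(X_i) - \ell(X_i))^2~. \]
The first term on the right tends to zero in probability by Assumption \ref{ass:close}, and the second has mean at most $8\eta$. Hence $\limsup_n E[\min\{1,\rho_n(h)\}] \le 8\eta$. Letting $\eta \to 0$ proves the claim.
\end{proof}

\end{document}
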